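\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{\LARGE \textbf{A Short Stability Proof for Event-Triggered Impulsive Control\\ with Actuation Delays}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorems of Zhang and Braverman on event-triggered impulsive control with a constant actuation delay. The setting is theirs: the system obeys linear growth bounds on a ball, a Lyapunov function has linear flow and jump rates there, the initial state is small, and the delay and the sampling period satisfy explicit bounds. We follow a single quantity, the earliest time at which the Lyapunov function could reach the triggering threshold. It never decreases along the flow, and each impulse advances it by at least a fixed amount. One induction then yields global existence, a minimum inter-event time and asymptotic stability, with the original constants, for both continuous and periodic event detection. A scalar example shows that the inter-event bounds are sharp.
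\end{abstract}

\section{Introduction}\label{Sec1}

\IEEEPARstart{E}{vent-triggered} control acts on a system only when a test on its state calls for action (see, e.g., \cite{PT}). If the action is an impulse that arrives after an actuation delay, the state keeps moving after the test has fired. One must then show that the state remains in the region where the model assumptions hold, that events do not accumulate (Zeno behavior), and that the origin is stable and attractive.

Zhang and Braverman \cite{ZB} established these properties for triggers that compare a Lyapunov function $V$ with the threshold $ae^{-bt}$. Their Theorem~1 concerns continuous event detection, and their Theorem~2 concerns periodic detection. The first proof confines the state by a contradiction argument, bounds the inter-event times, and then treats attractivity and stability by separate case distinctions. The second proof repeats this analysis with auxiliary crossing times between the samples. Related results are available for discrete-time systems \cite{ZB2}, prescribed-time stabilization \cite{MM}, and pinning control of networks \cite{ASZ}. In \cite{ZB,ZB2,ASZ}, and for time-delay systems in \cite{ZGB}, stability comes from intersecting an increasing bound on the solution with a decreasing one. In \cite{ZB} the intersection time is denoted by $t^*$, and it is computed from the initial state.

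In this paper, we compute that time from the \emph{current} state and use it in place of $V$. We call it the \emph{deadline}. The resulting proof has the following features: (a) a single lower bound on the deadline gives confinement, stability and attractivity together; (b) the minimum inter-event time is the guaranteed advance of the deadline at an impulse, less the sampling period; (c) periodic detection changes just one inequality. The deadline $t^*$ at time zero is due to \cite{ZB}. Predicting an event from the current state is the principle of self-triggered control (see, e.g., \cite{PTNA}), and rescaling a Lyapunov function into units of time is familiar from dwell-time analysis (see, e.g., \cite{DM}). Our contribution is the proof built on the monotonicity of the deadline. It uses no result of the papers above.

\textit{Notation}. We write $\mathbb{N}=\{1,2,\dots\}$, $\mathbb{R}^+=[0,\infty)$, and $\mathcal{B}(R)=\{x\in\mathbb{R}^n:\|x\|<R\}$, where $\|\cdot\|$ is the Euclidean norm. The class $\mathcal{K}_\infty$ consists of the increasing homeomorphisms of $\mathbb{R}^+$. By convention, $\inf\emptyset=\infty$, $\ln(a/0)=\infty$ for $a>0$, and $e^{-\infty}=0$.

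\section{Preliminaries}\label{Sec2}

The system studied in \cite{ZB} is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\dot{x}(t)=f(x(t)), & t\neq t_k+\tau,\\
\Delta x(t_k+\tau)=g(x(t_k)), & k\in\mathbb{N},\\
x(0)=x_0,
\end{array}\right.
\end{equation}
where $f,g:\mathbb{R}^n\to\mathbb{R}^n$ vanish at the origin, $f$ is continuous, $\tau\geq0$ is the actuation delay, and $\Delta x$ is the jump of $x$.

Put $s_0=0$ and $s_k=t_k+\tau$. A solution is built one \emph{cycle} at a time. In cycle $k\geq0$, let $z_k$ be a maximal forward solution of $\dot z=f(z)$ with $z_k(s_k)=x(s_k)$. A trigger, specified later, selects the event time $t_{k+1}\in[s_k,\infty]$ by testing $z_k$. Then $x=z_k$ on $[s_k,s_{k+1})$ and, if $t_{k+1}<\infty$,
\[
x(s_{k+1})=z_k(s_{k+1})+g(z_k(t_{k+1})).
\]
In particular, for $\tau=0$ the controller reads the state just before the jump. If $z_k$ is not unique, all statements below refer to every choice.

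\begin{definition}\label{def}
The trivial solution of \eqref{sys} is \textbf{stable} if $\sup_{t\geq0}\|x(t)\|\to0$ as $x_0\to0$. It is \textbf{asymptotically stable} if, in addition, $x(t)\to0$ as $t\to\infty$ for all $x_0$ near the origin.
\end{definition}

The next two assumptions are those of \cite{ZB}.

\begin{assumption}\label{A1}
There are $L_1,L_2>0$ such that $\|f(x)\|\leq L_1\|x\|$ and $\|x+g(x)\|\leq L_2\|x\|$ on $\mathcal{B}(R)$.
\end{assumption}

\begin{assumption}\label{A2}
There are a locally Lipschitz function $V:\mathbb{R}^n\to\mathbb{R}^+$, functions $\alpha_1,\alpha_2\in\mathcal{K}_\infty$, and constants $\mu,\rho>0$ such that every $x\in\mathcal{B}(R)$ satisfies
\begin{itemize}
\item[(i)] $\alpha_1(\|x\|)\leq V(x)\leq\alpha_2(\|x\|)$;
\item[(ii)] $\limsup_{h\to0^+}\,[V(x+hf(x))-V(x)]/h\leq\mu V(x)$;
\item[(iii)] $V(y+g(x))\leq\rho V(x)$ whenever $y$ and $y+g(x)$ lie in $\mathcal{B}(R)$, where $y=z(\tau)$, $\dot z=f(z)$ and $z(0)=x$.
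\end{itemize}
\end{assumption}

We use three textbook facts about a solution $z$ of $\dot z=f(z)$ (see \cite{PH,LL}). First, a maximal solution can neither cease to exist nor leave $\mathcal{B}(R)$ in finite time without first leaving every compact subset of $\mathcal{B}(R)$. Second, (ii) makes $e^{-\mu t}V(z(t))$ nonincreasing while $z$ stays in $\mathcal{B}(R)$. Third, if $z$ stays in $\mathcal{B}(R)$ on $[t,t+\tau]$, then Assumption~\ref{A1} and Gronwall's inequality give
\begin{equation}\label{gronwall}
\|z(t+\tau)-z(t)\|\leq(e^{L_1\tau}-1)\|z(t)\|.
\end{equation}

Given the threshold parameters $a,b>0$, define the deadline $\Theta$ and two constants by
\begin{gather*}
\Theta(t,x)=\frac{1}{\mu+b}\ln\frac{a}{e^{-\mu t}V(x)}\in(-\infty,\infty],\\
t^*=\Theta(0,x_0),\qquad \gamma=\frac{\mu\tau-\ln\rho}{\mu+b}.
\end{gather*}
Thus $\Theta(t,x)$ is the time at which a quantity that equals $V(x)$ at time $t$, and grows at rate $\mu$, meets the threshold. The following properties are read off from the definition, using the second fact above for (P2).
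\begin{itemize}
\item[(P1)] $V(x)=ae^{\mu t-(\mu+b)\Theta(t,x)}$. Hence $V(x)-ae^{-bt}$ and $t-\Theta(t,x)$ have the same sign.
\item[(P2)] $\theta_k(t):=\Theta(t,z_k(t))$ is nondecreasing while $z_k$ stays in $\mathcal{B}(R)$.
\item[(P3)] If $V(x')\leq\rho V(x)$, then $\Theta(t+\tau,x')\geq\Theta(t,x)+\gamma$.
\end{itemize}

\section{Continuous Event Detection}\label{Sec3}

With continuous detection, the event times are
\begin{equation}\label{ETM1}
t_{k+1}=\inf\{t\geq s_k: V(z_k(t))\geq ae^{-bt}\},\quad k\geq0.
\end{equation}
By (P1), an event occurs when the time catches up with the deadline. The following is \cite[Theorem~1]{ZB}, together with an explicit estimate.

\begin{theorem}\label{Th1}
Let Assumptions~\ref{A1} and~\ref{A2} hold for some $R>0$, and let the event times be given by \eqref{ETM1}. Suppose that $\rho<1$, $a<\alpha_1(R)$,
\begin{equation}\label{delay}
0\leq\tau<\min\left\{\frac1\mu\ln\frac{\alpha_1(R)}{a},\ \frac1b\ln\frac1\rho\right\},
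\end{equation}
and
\begin{equation}\label{jumpcond}
L_2+\sqrt{\frac{\tau L_1(e^{2L_1\tau}-1)}{2}}<\frac{R}{\alpha_1^{-1}(a)}.
\end{equation}
Then every solution of \eqref{sys} with $x_0\in\mathcal{B}(\alpha_2^{-1}(a))$ exists and stays in $\mathcal{B}(R)$ for all $t\geq0$, consecutive event times satisfy
\[
t_{k+1}-t_k\geq\gamma=\tau-\frac{\ln(\rho e^{b\tau})}{b+\mu}>\tau,
\]
and, with $\delta=0$,
\begin{equation}\label{estimate}
V(x(t))\leq ae^{\mu(\tau+\delta)}e^{-b\max\{t^*,\,t-\tau-\delta\}},\quad t\geq0.
\end{equation}
Moreover, the trivial solution is asymptotically stable.
\end{theorem}

\begin{proof}
Here $\delta=0$. We keep $\delta$ in the formulas so that the proof also serves in Section~\ref{Sec4}. Schwarz's inequality gives
\begin{equation}\label{schwarz}
e^{L_1\tau}-1=\int_0^{L_1\tau}e^u\,\mathrm{d}u\leq\sqrt{\frac{\tau L_1(e^{2L_1\tau}-1)}{2}},
\end{equation}
so the hypotheses imply
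\begin{equation}\label{C}
\begin{gathered}
ae^{\mu(\tau+\delta)}\leq\alpha_1(R),\qquad \gamma>\tau+\delta,\\
(L_2+e^{L_1\tau}-1)\,\alpha_1^{-1}(ae^{\mu\delta})<R.
\end{gathered}
\end{equation}
We show by induction that every cycle starts with
\begin{equation}\label{H}
x(s_k)\in\mathcal{B}(R),\qquad \theta_k(s_k)>s_k,\qquad \theta_k(s_k)\geq t^*.
\end{equation}
For $k=0$, the inequalities $a\leq\alpha_1(R)\leq\alpha_2(R)$ give $x_0\in\mathcal{B}(R)$, and $V(x_0)\leq\alpha_2(\|x_0\|)<a$ gives $\theta_0(0)=t^*>0$.

\emph{Flow.} Assume \eqref{H}, and consider the times $t\in[s_k,s_{k+1}]$ up to which $z_k$ exists and stays in $\mathcal{B}(R)$. By \eqref{H} and \eqref{ETM1}, $V(z_k(t))$ does not exceed the threshold up to the event. Thus (P1) gives
\begin{equation}\label{lag}
\theta_k(t)\geq t-\delta\quad\text{if }t\leq t_{k+1}.
\end{equation}
Since $\theta_k$ is nondecreasing and $s_{k+1}=t_{k+1}+\tau$, all the times considered satisfy
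\begin{equation}\label{key}
\theta_k(t)\geq\max\{t^*,\,t-\tau-\delta\}.
\end{equation}
Inserting \eqref{key} into $V(z_k)=ae^{\mu(t-\theta_k)}e^{-b\theta_k}$ yields \eqref{estimate} for $z_k$. In particular, $\alpha_1(\|z_k(t)\|)\leq\alpha_1(R)e^{-bt^*}$ by (i) and \eqref{C}. This confines $z_k$ to a compact subset of $\mathcal{B}(R)$. Therefore $z_k$ exists and obeys these bounds on all of $[s_k,s_{k+1}]$, or on $[s_k,\infty)$ if $t_{k+1}=\infty$.

\emph{Jump.} If $t_{k+1}<\infty$, put $\xi=z_k(t_{k+1})$ and $y=z_k(s_{k+1})$. From (P1), \eqref{lag} and $\theta_k>0$ we get $V(\xi)\leq ae^{\mu\delta}$. Hence, by Assumption~\ref{A1}, \eqref{gronwall}, (i) and \eqref{C},
\begin{align*}
\|y+g(\xi)\|&\leq\|\xi+g(\xi)\|+\|y-\xi\|\\
&\leq(L_2+e^{L_1\tau}-1)\|\xi\|<R.
\end{align*}
So (iii) applies, and (P3), \eqref{lag} and \eqref{C} give
\begin{equation}\label{advance}
\theta_{k+1}(s_{k+1})\geq\theta_k(t_{k+1})+\gamma\geq t_{k+1}-\delta+\gamma>s_{k+1}.
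\end{equation}
As $\theta_k(t_{k+1})\geq t^*$, this proves \eqref{H} for $k+1$.

\emph{Conclusion.} At an event, $V$ is at or above the threshold. So (P1), (P2) and \eqref{advance} show that, for $k\geq1$ and $t_{k+1}<\infty$,
\begin{equation}\label{gap}
t_{k+1}\geq\theta_k(t_{k+1})\geq\theta_k(s_k)\geq t_k+\gamma-\delta.
\end{equation}
The cycles therefore cover $[0,\infty)$, and \eqref{estimate} holds throughout. Its right-hand side tends to zero as $t\to\infty$. It also tends to zero uniformly in $t$ as $x_0\to0$, because then $t^*\to\infty$. By (i), these two limits are attractivity and stability.
\end{proof}

\begin{remark}
The two entries of the maximum in \eqref{key} replace the separate stability and attractivity arguments of \cite{ZB}, and the first entry also gives confinement. Solutions with finitely many events, or with none, need no further discussion.
\end{remark}

\section{Periodic Event Detection}\label{Sec4}

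Let $\delta>0$ be a sampling period. The two periodic triggers of \cite{ZB} have the form
\begin{equation}\label{ETM2}
t_{k+1}=\inf\{t\in S_k: V(z_k(t))\geq ae^{-bt}\},\quad k\geq0.
\end{equation}
The sampling times lie either on a fixed grid, $S_k=\delta\mathbb{N}\cap[s_k,\infty)$, or on a grid restarted at each impulse, $S_k=s_k+\delta\mathbb{N}$.

\begin{theorem}\label{Th2}
Let Assumptions~\ref{A1} and~\ref{A2} hold for some $R>0$, let the event times be given by \eqref{ETM2} with either grid, and suppose that \eqref{C} holds. Then every solution of \eqref{sys} with $x_0\in\mathcal{B}(\alpha_2^{-1}(a))$ exists, stays in $\mathcal{B}(R)$ and satisfies \eqref{estimate} for all $t\geq0$. Its event times satisfy
\begin{equation}\label{multi}
t_{k+m}-t_k>m\gamma-\delta,\quad k,m\in\mathbb{N}.
\end{equation}
Moreover, the trivial solution is asymptotically stable.
\end{theorem}

\begin{proof}
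The proof of Theorem~\ref{Th1} used only \eqref{C}, \eqref{lag}, and the fact that $V$ is at or above the threshold at an event. So it suffices to derive \eqref{lag} from \eqref{H}. Given $t\leq t_{k+1}$ as in that proof, let $s$ be the last point of $S_k$ strictly before $t$, or let $s=s_k$ if there is none. Then $s\geq t-\delta$. Also $\theta_k(s)>s$, either because the test at $s$ did not fire or by \eqref{H}. Hence $\theta_k(t)\geq\theta_k(s)>t-\delta$, which is \eqref{lag} with strict inequality.

Finally, (P2) and $m$ applications of the first inequality in \eqref{advance} give
\[
t_{k+m}\geq\theta_{k+m-1}(t_{k+m})\geq\theta_{k-1}(t_k)+m\gamma>t_k-\delta+m\gamma.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{Th2} contains \cite[Theorem~2]{ZB}. The hypotheses there are
\[
\max\{e^{(\mu+b)\delta},e^{\mu(\tau+\delta)}\}\leq\frac{\alpha_1(R)}{a},\qquad \rho e^{b(\tau+\delta)}e^{\mu\delta}<1,
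\]
and \eqref{jumpcond} with $ae^{(\mu+b)\delta}$ in place of $a$. They imply the three conditions in \eqref{C}, in the same order, in view of \eqref{schwarz} and the identity
\[
\gamma-\delta=\tau-\frac{\ln(\rho e^{b(\tau+\delta)}e^{\mu\delta})}{b+\mu}.
\]
The right-hand side is the inter-event bound of \cite{ZB}, which is thus the case $m=1$ of \eqref{multi}. For larger $m$, \eqref{multi} says more: over $m$ consecutive inter-event times, sampling costs $\delta$ only once.
\end{remark}

\section{An Illustrative Example}\label{Sec5}

Consider the scalar system \eqref{sys} with
\[
f(x)=\mu x,\qquad g(x)=(\rho-e^{\mu\tau})x,\qquad V(x)=|x|,
\]
where $\rho>0$ is small enough that $\gamma>\tau+\delta$. Take $\alpha_1(r)=\alpha_2(r)=r$, $L_1=\mu$ and $L_2=1+\rho+e^{\mu\tau}$. For large $R$, the hypotheses of Theorem~\ref{Th1} (if $\delta=0$) or Theorem~\ref{Th2} (if $\delta>0$) are met. Conditions (ii) and (iii) hold with equality, so $\theta_k\equiv t^*+k\gamma$ whenever $0<|x_0|<a$.

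Under trigger \eqref{ETM1}, we obtain $t_{k+1}=t^*+k\gamma$. Every inter-event time therefore equals $\gamma$, and \eqref{estimate} becomes an equality in the left limit at each impulse.

Under trigger \eqref{ETM2} with the fixed grid, $t_{k+1}=\delta\lceil(t^*+k\gamma)/\delta\rceil$. Choose $N\in\mathbb{N}$ with $N\delta>\tau$, and let $0<\eta<\min\{\delta,N\delta-\tau\}$. Select $\rho$ so that $\gamma=(N+1)\delta-\eta$, and $x_0$ so that $t^*=\eta/2$. Then $t_1=\delta$ and $t_2=(N+1)\delta$, whence $t_2-t_1=\gamma-\delta+\eta$. Since $\eta$ can be arbitrarily small, the bound $\gamma-\delta$ is sharp as well.

\section{Conclusions}\label{Sec6}

The stability theorems of \cite{ZB} for continuous and periodic event detection were proved, under their original hypotheses, by one induction on the deadline. The deadline is nondecreasing, lags behind the time by at most $\tau+\delta$, and gains at least $\gamma$ at each impulse. The argument relies on the linear rates in Assumption~\ref{A2}. A natural next step is to define the deadline through a nonlinear comparison equation, in order to approach the extension to nonlinear rates proposed in \cite{ZB}.

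\begin{thebibliography}{99}

\bibitem{PT}
P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, pp.~1680--1685, 2007.

\bibitem{ZB}
K.~Zhang and E.~Braverman, ``Event-triggered impulsive control for nonlinear systems with actuation delays,'' \emph{IEEE Trans. Autom. Control}, vol.~68, pp.~540--547, 2023; arXiv:2206.03643.

\bibitem{ZB2}
K.~Zhang and E.~Braverman, ``Delayed impulsive stabilization of discrete-time systems: A periodic event-triggering algorithm,'' arXiv:2304.12976, 2023.

\bibitem{MM}
A.~Mapui and S.~Mukhopadhyay, ``Practical prescribed/prescribed time stabilization via event-triggered impulsive control with actuation delays,'' \emph{Syst. Control Lett.}, vol.~204, Art.~106149, 2025.

\bibitem{ASZ}
E.~Astri, H.~Saleem, and K.~Zhang, ``Event-triggered pinning impulsive control of complex networks with actuation delays: Stability analysis and Zeno-free conditions,'' arXiv:2608.24074, 2026.

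\bibitem{ZGB}
K.~Zhang, B.~Gharesifard, and E.~Braverman, ``A note on stability of event-triggered control systems with time delays,'' \emph{IEEE Trans. Autom. Control}, vol.~69, pp.~2031--2035, 2024.

\bibitem{PTNA}
R.~Postoyan, P.~Tabuada, D.~Ne\v{s}i\'c, and A.~Anta, ``Event-triggered and self-triggered stabilization of distributed networked control systems,'' arXiv:1108.5505, 2011.

\bibitem{DM}
S.~Dashkovskiy and A.~Mironchenko, ``Input-to-state stability of nonlinear impulsive systems,'' \emph{SIAM J. Control Optim.}, vol.~51, pp.~1962--1987, 2013.

\bibitem{PH}
P.~Hartman, \emph{Ordinary Differential Equations}, 2nd ed. Philadelphia, PA: SIAM, 2002.

\bibitem{LL}
V.~Lakshmikantham and S.~Leela, \emph{Differential and Integral Inequalities}, vol.~I. New York: Academic Press, 1969.

\end{thebibliography}

\end{document}
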